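\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathrm{K}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Kn}[1]{\mathrm{Kn}(\ulcorner #1\urcorner)}

\title{A Maximal Background Logic for Factive Knowledge\\ under Self-Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which background axioms can a truthful knower know when its language contains self-referential sentences? Alexander and Pedersen showed that any generic theory is consistent with the Knower sentence, provided that factivity is assumed without being assumed known. Generic theories turn out to lie inside the least normal modal logic. We replace them by an explicitly axiomatized, decidable logic $\Lambda$, and we replace the Knower sentence by any system of sentences that refer to one another within the scope of the knowledge operator. Under $\Lambda$ the knower knows its own consistency, and its own factivity for positive knowledge claims. The logic is maximal: every proper normal extension contradicts some finite system of self-referential sentences. As an application, a set of Lemmon--Scott schemas can serve as a background for all such systems exactly when it is included in $\mathsf{K4}$ or in $\Lambda$.
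\end{abstract}

\section{Introduction}

A resolution of an epistemic paradox gives something up, and it is natural to judge the resolution by how much it keeps. The Knower Paradox \cite{km} can be avoided by keeping the factivity schema $\K\varphi\to\varphi$ while giving up the knower's knowledge of it. Alexander and Pedersen \cite[Theorems 19 and 20]{ap} proved that this resolution survives the addition of any \emph{generic} or \emph{closed generic} theory to the knower's background knowledge. Their theorems leave open how much more the knower can be allowed to know.

We give a background to which no schema can be added. Call a theory \emph{safe} if it can be known together with any system of self-referential sentences while factivity remains true. We introduce a normal logic $\Lambda$, which includes every generic theory, and prove the following.
\begin{itemize}
\item $\Lambda$ is safe (Theorem \ref{main}).
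\item Every proper normal extension of $\Lambda$ contradicts some finite system of self-referential sentences, even without factivity (Theorem \ref{maximal}).
\item A set of Lemmon--Scott schemas is safe if and only if it is included in $\mathsf{K4}$ or in $\Lambda$ (Theorem \ref{ls}). Closed genericity accounts only for the first alternative.
\end{itemize}
The logic $\Lambda$ contains $\K\theta\to\theta$ whenever $\theta$ is a positive Boolean combination of formulas $\K\varphi$. A substantial part of knowledge of factivity can therefore be kept.

The closest earlier results come from provability logic and from theories of truth. Smory\'nski \cite{smorynski} showed that $\mathsf{K4}$ with fixed points is a conservative extension of the provability logic $\mathsf{GL}$ (see also \cite{ghari}). \'Egr\'e \cite{egre} proposed Solovay's logic, which is $\mathsf{GL}$ with unnecessitated factivity, as a solution of the Knower Paradox (see also \cite{devos}). Closed generic theories lie inside $\mathsf{GL}$ (Proposition \ref{bounds}), so neither approach supplies knowledge of consistency. Friedman and Sheard \cite{fs} determined the consistent combinations of a finite list of principles for a self-applicable predicate. One of these combines necessitation, consistency and $\K\K\varphi\to\K\varphi$, so that part of $\Lambda$ was already known to be compatible with self-reference. Their maximality is relative to their list, whereas ours concerns all propositional modal schemas. Gorbow \cite{gorbow} builds on their work in a different direction, expressing factivity with a separate truth predicate. Our consistency proof uses Brouwer's fixed point theorem. A precedent for treating self-reference topologically is the use of Kakutani's theorem for probabilistic reflection by Christiano et al.\ \cite{christiano}.

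Section \ref{prelim} recalls the setting of \cite{ap}, and Section \ref{selfref} defines systems and safety. Section \ref{perm} introduces $\Lambda$ and its frames. Section \ref{consistency} states the consistency theorems, Section \ref{negative} determines their limits, and Section \ref{discussion} discusses their scope. The longer proofs are in Appendix \ref{proofs}.

\section{Preliminaries}\label{prelim}

We work in the logic of \cite{ap}, which derives from Carlson \cite{carlson}, with a countably infinite set of atoms. Formulas are built with the Boolean connectives and $\K$. We write $\Diamond$ for $\neg\K\neg$ and $\K^{\le n}\varphi$ for $\varphi\wedge\K\varphi\wedge\dots\wedge\K^n\varphi$. The symbol $\bot$ abbreviates $\K q\wedge\neg\K q$ for a fixed atom $q$, and $\top$ is $\neg\bot$. We put $[r]=\{1,\dots,r\}$.

\begin{definition}
A \emph{model} assigns arbitrary truth values to the atoms and to the formulas $\K\varphi$, and evaluates Boolean connectives classically. Validity, entailment ($\models$) and consistency refer to these models. A \emph{theory} is any set $T$ of formulas. It is \emph{closed} if $\varphi\in T$ implies $\K\varphi\in T$, and \emph{schematic} if it is closed under uniform substitution. We write $\cl(T)$ for the smallest closed theory including $T$.
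\end{definition}

This logic is compact. A schema is identified with the set of its instances. We use the schemas
\[
\begin{array}{ll}
\mathbf V:\ \K\varphi\quad(\varphi\text{ valid}), &\qquad \mathbf K:\ \K(\varphi\to\psi)\to(\K\varphi\to\K\psi),\\[2pt]
\mathbf T:\ \K\varphi\to\varphi, &\qquad \mathbf{KK}:\ \K\varphi\to\K\K\varphi.
\end{array}
\]

\begin{definition}[\cite{ap}]
Given a theory $T$ and a set $S$ of atoms, $\M_{T,S}$ is the model whose true atoms are those in $S$ and in which $\K\varphi$ is true just when $T\models\varphi$. A theory $H$ is \emph{generic} if $\M_{T,S}\models H$ for all $S$ and all $T\supseteq H$. It is \emph{closed generic} if this holds for all $S$ and all closed $T\supseteq H$.
\end{definition}

We also use Kripke models $(W,R,V)$ and the standard theory of normal modal logics \cite{brv}. A point of a Kripke model determines a model in the above sense, with the same true formulas. The formulas true everywhere in a Kripke model form a closed theory including $\mathbf V\cup\mathbf K$. The next lemma goes in the other direction.

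\begin{lemma}\label{canonical}
Let $H$ be schematic, let $E$ be a theory, and suppose $\M\models\cl(\mathbf V\cup\mathbf K\cup H\cup E)$. Then the set $w$ of formulas true in $\M$ is a point of the canonical model of the normal logic axiomatized by $H$, and $H\cup E$ holds everywhere in the submodel generated by $w$. If $\M\models\mathbf T$, then $wRw$.
\end{lemma}

\begin{proof}
The consequences of a closed theory including $\mathbf V\cup\mathbf K$ are closed under necessitation \cite[Lemma 9]{ap}. Hence $w$ includes the logic and is a maximal consistent set for it. It contains $\K^n\varphi$ for all $n$ and all $\varphi\in H\cup E$, which gives the second claim. The last claim follows from the definition of the canonical relation.
\end{proof}

\section{A Formalization of Self-Reference}\label{selfref}

In \cite{ap}, self-reference is represented by the single axiom $p\leftrightarrow\K\neg p$. A language that can form this sentence can usually form many others, so we admit them all.

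\begin{definition}
A \emph{system} is a theory $E=\{p\leftrightarrow\delta_p:p\in P\}$, where $P$ is a set of atoms and every occurrence of an atom from $P$ in any $\delta_p$ lies within the scope of $\K$. We say that $E$ \emph{defines} the atoms in $P$.
\end{definition}

Systems may be infinite, and their sentences may refer to one another. Examples are the Knower sentence and Montague's sentence $p\leftrightarrow\neg\K p$ \cite{montague}. Observe that once truth values are given to the formulas $\K\varphi$ and to the atoms outside $P$, exactly one assignment to $P$ makes $E$ true.

\begin{definition}
A theory $H$ is \emph{safe} if $\cl(\mathbf V\cup\mathbf K\cup H\cup E)\cup\mathbf T$ is consistent for every system $E$.
\end{definition}

Here $\mathbf T$ stands outside the closure, as it does in \cite{ap}. Before looking for large safe theories, we locate the backgrounds that genericity provides.

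\begin{proposition}\label{bounds}
Every generic theory is included in the least normal logic. Every closed generic theory is included in $\mathsf{GL}$.
\end{proposition}

\begin{proof}
Let $H$ be generic. We show by induction on height that $H$ holds at each point $x$ of a finite acyclic Kripke model. Let $T$ be the set of formulas true at all successors of $x$, and let $S$ be the set of atoms true at $x$. Since $T$ is closed under entailment, $\M_{T,S}$ is the model determined by $x$. By the induction hypothesis $T\supseteq H$, so $H$ holds at $x$.

If the relation is transitive, then $T$ is closed, and closed genericity suffices. The least normal logic is complete for finite acyclic frames, and $\mathsf{GL}$ for the transitive ones \cite{brv,smorynski}.
\end{proof}

\section{Permutation Frames and Their Logic}\label{perm}

\begin{definition}
Let $\Lambda$ be the least normal logic including the following schemas:
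\begin{itemize}[leftmargin=5em]
\item[$\mathbf D$:] $\K\varphi\to\Diamond\varphi$;
\item[$\mathbf{Mar}$:] $\K(\varphi\to\K\varphi)\to(\K\varphi\vee\K\neg\varphi)$;
\item[$\mathbf{Lin}$:] $\K^{\le n}(\K\varphi\to\K\psi)\vee\K^{\le n}(\K\psi\to\K\varphi)$, for all $n\ge0$.
\end{itemize}
\end{definition}

The schema $\mathbf D$ expresses consistency. The schema $\mathbf{Mar}$ is an axiom form of Williamson's rule of margins (see \cite{jerabek}): if it is known that $\varphi$ is known if true, then the truth value of $\varphi$ is known. The schema $\mathbf{Lin}$ says that, of any two sentences, one is known to be at least as hard to know as the other.

\begin{definition}
Let $\sigma$ be a permutation of $[r]$, where $r\ge1$. The \emph{permutation frame} $\mathscr P_\sigma$ has domain $[r]$, with $xRy$ if and only if $y\le\sigma(x)$. We call $\sigma$ \emph{indecomposable} if it maps no $[i]$ with $1\le i<r$ onto itself, and \emph{cyclic} if it has a single orbit.
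\end{definition}

Cyclic permutations are indecomposable.

\begin{lemma}\label{sound}
If $\sigma$ is indecomposable, then $\Lambda$ is valid in $\mathscr P_\sigma$.
\end{lemma}

\begin{proof}
Fix a valuation. Every point sees $1$, which gives $\mathbf D$. Let $t_\varphi$ be the least point where $\varphi$ fails, or $r+1$ if there is none. Then $\K\varphi$ holds at $x$ just when $\sigma(x)<t_\varphi$. Thus $\K\varphi\to\K\psi$ holds everywhere if $t_\varphi\le t_\psi$, which gives $\mathbf{Lin}$.

For $\mathbf{Mar}$, suppose that $\K(\varphi\to\K\varphi)$ holds at $x$ while $\K\neg\varphi$ and $\K\varphi$ fail. Some successor of $x$ satisfies $\varphi$ and hence $\K\varphi$, so $\varphi$ holds at $1$. Therefore $2\le t_\varphi\le\sigma(x)$. By indecomposability there is $y<t_\varphi$ with $\sigma(y)\ge t_\varphi$. This $y$ is a successor of $x$ satisfying $\varphi\wedge\neg\K\varphi$, a contradiction.
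\end{proof}

The converse holds in a stronger form, which we prove in Appendix \ref{proofs}.

\begin{theorem}\label{complete}
If $\chi\notin\Lambda$, then $\chi$ is refuted in $\mathscr P_\sigma$ for some cyclic $\sigma$.
\end{theorem}

It follows that $\Lambda$ and its complement are both recursively enumerable, so $\Lambda$ is decidable.

\begin{definition}
A \emph{positive knowledge claim} is a formula built from $\bot$ and formulas $\K\varphi$, with $\varphi$ arbitrary, by $\wedge$ and $\vee$. The schema $\mathbf T^+$ consists of the formulas $\K\theta\to\theta$ with $\theta$ a positive knowledge claim.
\end{definition}

\begin{corollary}\label{contents}
The logic $\Lambda$ includes:
\begin{itemize}
\item[\textup{(1)}] every generic theory;
\item[\textup{(2)}] $\mathbf T^+$, and in particular $\K\K\varphi\to\K\varphi$; and
\item[\textup{(3)}] $\Diamond^k\K^l\varphi\to\K^m\Diamond^n\varphi$, whenever $l,n\ge1$.
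\end{itemize}
\end{corollary}

\begin{proof}
Part (1) follows from Proposition \ref{bounds}. For the other parts it suffices, by Theorem \ref{complete}, to check validity in permutation frames. A point $x$ has $\sigma(x)$ successors, so one of them, $y$, has $\sigma(y)\ge\sigma(x)$. Every positive knowledge claim true at $y$ is true at $x$, which gives (2). The point $1$ is reachable from every point in any positive number of steps, which gives (3).
\end{proof}

Permutation frames are connected with self-reference through the following notion. One may think of $Q$ as a set of states, and of $F(X)$ as the state that obtains when the knower considers exactly the states in $X$ possible.

\begin{definition}
Let $Q$ be a finite nonempty set. A \emph{response map} on $Q$ is a function $F$ from the nonempty subsets of $Q$ to $Q$. A \emph{flag} for $F$ is a chain $\emptyset\ne X_1\subsetneq\dots\subsetneq X_r\subseteq Q$, with $r\ge1$, such that
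\[
X_r\subseteq\{F(X_1),\dots,F(X_r)\}.
\]
\end{definition}

In a flag we have $r\le|X_r|\le r$. Hence $X_i=\{q_1,\dots,q_i\}$ for distinct $q_1,\dots,q_r$, and $F$ maps the chain bijectively onto $X_r$. The \emph{permutation of the flag} is the permutation $\sigma$ of $[r]$ given by
\[
F(X_{\sigma(x)})=q_x.
\]

The next lemma is a statement of Sperner type about the barycentric subdivision of a simplex.

\begin{lemma}\label{flag}
Every response map has a flag whose permutation is indecomposable.
\end{lemma}

\begin{proof}
Let $\Delta$ be the simplex of probability vectors on $Q$, with vertices $e_q$. For nonempty $X\subseteq Q$ and $\mu\in\Delta$, put
\[
g_X(\mu)=\max\Bigl(0,\ \min_{q\in X}\mu(q)-\max_{q\notin X}\mu(q)\Bigr),
\]
where an empty maximum is $0$. The sets $X$ with $g_X(\mu)>0$ are the sets $\{q:\mu(q)\ge t\}$, where $t$ is a positive value of $\mu$. They form a nonempty chain whose largest member is the support of $\mu$. Therefore
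\[
f(\mu)=\frac{\sum_X g_X(\mu)\,e_{F(X)}}{\sum_X g_X(\mu)}
\]
defines a continuous map $\Delta\to\Delta$. By Brouwer's theorem it has a fixed point $\mu$. Let $X_1\subsetneq\dots\subsetneq X_r$ be the chain belonging to $\mu$. Comparing the supports of $\mu$ and $f(\mu)$ gives $X_r=\{F(X_1),\dots,F(X_r)\}$, so a flag exists.

If the permutation of a flag maps $[i]$ onto itself, then the first $i$ sets form a flag. A shortest flag therefore has an indecomposable permutation.
\end{proof}

We close the section with a complementary fact, proved in Appendix \ref{proofs}: every cyclic permutation can be made the only possibility.

\begin{lemma}\label{force}
For every cyclic permutation $\sigma$ of $[r]$ there is a response map $F$ on $[r]$ such that $F([\sigma(x)])=x$ for all $x$, and $[1]\subsetneq\dots\subsetneq[r]$ is the only flag for $F$.
\end{lemma}

\section{Two Strengthened Consistency Statements}\label{consistency}

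We can now state the main theorem. The results of this section are proved in Appendix \ref{proofs}.

\begin{theorem}\label{main}
Let $H\subseteq\Lambda$ and let $E$ be a system. Let $T_0$ be the smallest closed theory including:
\begin{itemize}
\item[\textup{(i)}] $H$;
\item[\textup{(ii)}] $E$.
\end{itemize}
Let $T_E$ be the union of:
\begin{itemize}
\item[\textup{(a)}] $T_0$;
\item[\textup{(b)}] $\mathbf T$ and $\mathbf{KK}$.
\end{itemize}
Then there are a closed theory $U\supseteq T_0$ and a set $S$ of atoms such that $\M_{U,S}\models U\cup T_E$. Hence $T_E$ is consistent, and $\Lambda$ is safe.
\end{theorem}

By Corollary \ref{contents}, the hypothesis covers every generic $H$. It also covers theories beyond the reach of closed genericity. Indeed, no closed generic theory contains even one instance of $\mathbf D$, since every instance is false in $\M_{T,S}$ when $T$ is the set of all formulas.

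For the Knower sentence, the model is very small. Let $\sigma$ exchange $1$ and $2$, and make $p$ true only at $2$. Then $\Lambda$ and $p\leftrightarrow\K\neg p$ hold at both points of $\mathscr P_\sigma$, while $\mathbf T$ and $\mathbf{KK}$ hold at $1$.

In \cite{ap} the knower knows exactly the consequences of $T_0$. One cannot demand this in Theorem \ref{main}: for $H=\Lambda$ and $E=\emptyset$, the schema $\mathbf{Lin}$ would require $\Lambda$ to contain $\K p\to\K q$ or its converse. The second theorem obtains the exact conclusion for smaller backgrounds, which may still include $\mathbf T^+$.

\begin{theorem}\label{exact}
Let $E$ be a system defining the atoms in $P$. Suppose that either:
\begin{itemize}
\item[\textup{(i)}] $H$ is closed generic; or
\item[\textup{(ii)}] $H=G\cup\mathbf T^+$, where $G$ is generic.
\end{itemize}
Let $T_0=\cl(H\cup E)$. For every set $S_0$ of atoms outside $P$ there is exactly one $S$ with $S\setminus P=S_0$ and $\M_{T_0,S}\models T_0\cup\mathbf T$.
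\end{theorem}

When $E=\{p\leftrightarrow\K\neg p\}$, we have $E\cup\mathbf T\models\neg p$, so $S=S_0$. Theorems 19 and 20 of \cite{ap} are thus special cases of (i).

The proof of Theorem \ref{main} also applies in the original arithmetical setting of the paradox. Add a unary predicate $\mathrm{Kn}$ to the language of arithmetic. A \emph{realization} $*$ sends atoms to sentences of this language, commutes with the connectives, and satisfies $(\K\varphi)^*=\Kn{\varphi^*}$.

\begin{corollary}\label{arith}
Let $\mathsf{PA}_\Lambda$ be the least set of sentences that contains Peano arithmetic (with induction for the extended language) and all realizations of members of $\Lambda$, and is closed under first-order consequence and the rule ``from $A$ infer $\Kn{A}$''. Then $\mathsf{PA}_\Lambda$ is consistent with the set of all sentences $\Kn{A}\to A$.
\end{corollary}

\section{Negative Results about Safety}\label{negative}

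Could some further schema be added to the background in Theorem \ref{main}? We show that none can. First we record what $\mathbf D$ and $\mathbf{Lin}$ say about Kripke models.

\begin{lemma}\label{chain}
Suppose that $\mathbf D\cup\mathbf{Lin}$ holds everywhere in a Kripke model generated by a point $w$. Let $c$ map its points to a finite set, each fibre being definable by a formula. Then the sets $A(u)=\{c(v):uRv\}$ are nonempty and form a chain under inclusion.
\end{lemma}

\begin{proof}
They are nonempty by $\mathbf D$. Given $u$ and $u'$, choose $n$ such that both are at most $n$ steps from $w$. Let $\varphi$ and $\psi$ define $c^{-1}[A(u)]$ and $c^{-1}[A(u')]$. Then $\K\varphi$ holds at $u$ and $\K\psi$ at $u'$. By $\mathbf{Lin}$ at $w$, either $\K\psi$ holds at $u$ or $\K\varphi$ holds at $u'$. So $A(u)\subseteq A(u')$ or $A(u')\subseteq A(u)$.
\end{proof}

\begin{theorem}\label{maximal}
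Let $H$ be a schematic theory including $\mathbf D\cup\mathbf{Lin}$. The following are equivalent:
\begin{itemize}
\item[\textup{(1)}] $H\subseteq\Lambda$;
\item[\textup{(2)}] $H$ is safe;
\item[\textup{(3)}] $\cl(\mathbf V\cup\mathbf K\cup H\cup E)$ is consistent for every finite system $E$.
\end{itemize}
In particular, \textup{(2)} and \textup{(3)} fail for every schematic theory properly including $\Lambda$.
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that (1) implies (2), and (2) clearly implies (3). Suppose that $\chi\in H\setminus\Lambda$. By Theorem \ref{complete}, $\chi$ fails at a point $x_0$ of some $\mathscr P_\sigma$ under a valuation $V_0$, where $\sigma$ is a cyclic permutation of $[r]$. Take $F$ from Lemma \ref{force}, and put $F(\emptyset)=1$. Choose distinct atoms $p_1,\dots,p_r$. For $X\subseteq[r]$ let
\[
\nabla X=\bigwedge_{y\in X}\Diamond p_y\ \wedge\bigwedge_{y\in[r]\setminus X}\neg\Diamond p_y,
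\]
and let $E$ be the finite system
\[
p_x\leftrightarrow\bigvee_{F(X)=x}\nabla X\qquad(x\in[r]).
\]

Assume (3). Lemma \ref{canonical} gives a point-generated Kripke model in which $H\cup E$ holds everywhere. Each point $u$ satisfies exactly one $\nabla X$, and hence exactly one $p_x$. Call this index $c(u)$. With $A(u)$ as in Lemma \ref{chain}, the system says that $c(u)=F(A(u))$.

By that lemma the sets $A(u)$ form a chain of nonempty sets. Each element of its largest member is $c(v)=F(A(v))$ for some $v$. So the chain is a flag for $F$, and it must be $[1]\subsetneq\dots\subsetneq[r]$. Since $F([j])=\sigma^{-1}(j)$, the map $c$ is onto $[r]$, and $A(u)=[\sigma(c(u))]$ for all $u$. In other words, $c$ is a surjective bounded morphism onto $\mathscr P_\sigma$.

Substitute $\bigvee_{x\in V_0(a)}p_x$ for each atom $a$ of $\chi$. The resulting member of $H$ fails at every $u$ with $c(u)=x_0$, a contradiction.
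\end{proof}

The restriction to positive claims in $\mathbf T^+$ is also necessary, even when the rest of $\Lambda$ is dropped.

\begin{proposition}
Let $B$ be a Boolean formula in $n$ variables. The schema
\[
\K B(\K\varphi_1,\dots,\K\varphi_n)\to B(\K\varphi_1,\dots,\K\varphi_n)
\]
is safe if and only if $B$ defines a monotone function.
\end{proposition}

\begin{proof}
If $B$ is monotone, the consequent is valid or equivalent to a positive knowledge claim. The schema is then included in $\Lambda$.

Otherwise, fixing the values of all arguments but one turns $B$ into negation. Take $\varphi_i$ to be $\top$ or $\bot$ according to these values, and take the remaining $\varphi_i$ to be an atom $p$. The resulting consequent $\theta$ is equivalent to $\neg\K p$ at every point that has a successor. If the schema were safe, Lemma \ref{canonical} would give a Kripke model with a reflexive point $w$ in which $p\leftrightarrow\theta$ and $\K\theta\to\theta$, and so $\K p\to p$, hold everywhere. A point falsifying $p$ would falsify $\K p$, hence have a successor and satisfy $\theta$, which is impossible. So $p$ holds everywhere. But then $\K p$ holds at $w$, so $\theta$ fails there, a contradiction.
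\end{proof}

Finally, consider the \emph{Lemmon--Scott schemas} \cite{lemmon},
\[
\mathbf G(k,l,m,n):\quad\Diamond^k\K^l\varphi\to\K^m\Diamond^n\varphi\qquad(k,l,m,n\ge0).
\]
Up to equivalence, this family contains $\mathbf D$, $\mathbf T$, $\mathbf B$, $\mathbf{KK}$, $\mathbf 5$ and $\mathbf{.2}$. The following classification is proved in Appendix \ref{proofs}.

\begin{theorem}\label{ls}
A union of Lemmon--Scott schemas is safe if and only if it is included in $\mathsf{K4}$ or included in $\Lambda$.
\end{theorem}

\section{Discussion}\label{discussion}

The logic $\Lambda$ is maximal among safe schematic theories, but it is not the greatest. The logic $\mathsf{K4}$ is safe as well, while $\mathbf D\cup\mathbf{KK}$ is not, as the familiar Believer Paradox already shows \cite{egre}. No class of backgrounds that is closed under unions, as the generic theories are, can therefore consist of exactly the safe ones. Among the Lemmon--Scott schemas there are just two maximal choices. The knower may know its positive introspection, or it may know its consistency together with $\K\K\varphi\to\K\varphi$ and the schemas of Corollary \ref{contents}(3). On the second choice positive introspection can still be true, by Theorem \ref{main}.

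Two limits of scope should be noted. Maximality is proved with respect to all finite systems, and we do not claim it for the Knower sentence alone. Also, Corollary \ref{arith} concerns the sentential instances of $\Lambda$. We have not treated axioms that quantify over codes of sentences, as those of \cite{fs} do.

\appendix

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{complete}]
Take a point $w$ falsifying $\chi$ in the canonical model of $\Lambda$, and pass to the submodel it generates. Let $\Phi$ be the set of subformulas of $\chi$, and let $d\ge1$ bound the modal depth of $\chi$. The \emph{type} $c(u)$ of a point is the set of members of $\Phi$ true there. By Lemma \ref{chain}, the sets $A(u)=\{c(v):uRv\}$ form a chain $\emptyset\ne A_1\subsetneq\dots\subsetneq A_s$. Put $A_0=\emptyset$.

For each realized type $q$, let $h(q)$ be the largest $j$ such that $A(u)=A_j$ for some $u$ of type $q$. For $\K\psi\in\Phi$ we have
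\begin{equation}\label{types}
\K\psi\in q\iff\psi\in q'\text{ for all }q'\in A_{h(q)}.
\end{equation}

For each $1\le j<s$ there is $f_j\in A_j$ with $h(f_j)>j$. Otherwise, if $\varphi$ defines $c^{-1}[A_j]$, then $\varphi\to\K\varphi$ holds everywhere. At a point $u$ with $A(u)=A_s$, the schema $\mathbf{Mar}$ then gives $\K\varphi\vee\K\neg\varphi$, contrary to $\emptyset\ne A_j\subsetneq A_s$. There is also $f_s\in A_s$ with $h(f_s)=s$: take $f_{s-1}$ if $s>1$, and any member of $A_1$ if $s=1$.

We now build a finite sequence of positions, each labelled with a type. Define
\[
n_j=|A_s|+1+n_1+\dots+n_{j-1}\qquad(1\le j\le s).
\]
The sequence consists of blocks $1,\dots,s$, followed by one last position.
\begin{itemize}
\item Block $j$ begins with one \emph{head} for each $q\in A_j\setminus A_{j-1}$, labelled $q$.
\item It continues with \emph{fillers}, all labelled $f_j$. If $j<s$ there are $n_j$ fillers. Block $s$ has $d$ consecutive \emph{runs} of $n_s$ fillers each.
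\item The last position $\rho$ is a head labelled $c(w)$.
\end{itemize}

Define a partial injection $\sigma$ on the positions as follows. A head, or a filler of a block before $s$, with label $q$ is sent to a filler of block $h(q)$, chosen in the first run if $h(q)=s$. The positions sent to block $j$ in this way are heads or fillers of earlier blocks. There are at most $n_j$ of them, so the choices can be made injectively. For $i<d$, send run $i$ bijectively onto run $i+1$.

This defines $\sigma$ everywhere except on run $d$. It has no cycles, since no head is a value and fillers are sent to later positions. Its graph is therefore a disjoint union of directed paths. Joining these paths end to start extends $\sigma$ to a cyclic permutation of all the positions.

In $\mathscr P_\sigma$, if $x$ lies outside run $d$ and has label $q$, then the labels of its successors form exactly the set $A_{h(q)}$. Let $Z_0=\{\rho\}$, and for $1\le k\le d$ let $Z_k$ consist of the positions up to the end of run $k$. For $k<d$, each point of $Z_k$ lies outside run $d$ and has all its successors in $Z_{k+1}$.

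Make an atom true at a position just when it belongs to the label. By induction on $\varphi\in\Phi$, using \eqref{types} for the modal step, we obtain the following: if $x\in Z_k$ and $\varphi$ has depth at most $d-k$, then $\varphi$ holds at $x$ if and only if it belongs to the label of $x$. Hence $\chi$ fails at $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{force}]
We use induction on the number of points, the case of one point being trivial. Let $\sigma'$ be a cyclic permutation of $[n]$, where $n=r+1\ge2$. Put $q=(\sigma')^{-1}(n)$ and $i=\sigma'(n)$; both lie in $[r]$. Removing $n$ from the cycle gives a cyclic permutation $\sigma$ of $[r]$, with $\sigma(q)=i$ and $\sigma(x)=\sigma'(x)$ for $x\ne q$. Let $F$ be the map given for $\sigma$ by the induction hypothesis, so that $F([i])=q$.

Call $\{n\}$ and $[n]$ \emph{special}. Define
\[
F'(X)=\begin{cases}
q&\text{if $X$ is special},\\
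n&\text{if $X$ is not special and $X\setminus\{n\}=[i]$},\\
F(X\setminus\{n\})&\text{otherwise}.
\end{cases}
\]
The three clauses give $F'([\sigma'(x)])=x$ for $x=q$, for $x=n$, and for the remaining $x$, respectively. Thus $[1]\subsetneq\dots\subsetneq[n]$ is a flag for $F'$. Note also:
\begin{itemize}
\item[$(*)$] For nonspecial $X$, the value $F'(X)$ depends only on $X\setminus\{n\}$. Moreover $F(X\setminus\{n\})$ equals $q$ if $F'(X)=n$, and equals $F'(X)$ otherwise.
\end{itemize}
Let $Y_1\subsetneq\dots\subsetneq Y_m$ be any flag for $F'$. Recall that $|Y_j|=j$ and that $F'$ maps the flag bijectively onto $Y_m$. There are three cases.
\begin{itemize}[leftmargin=4em]
\item[Case 1] $n\notin Y_m$. No $Y_j$ is special or has value $n$, so by $(*)$ the chain is a flag for $F$. By the induction hypothesis it contains $[i]$. But $F'([i])=n$, a contradiction.

\item[Case 2] $Y_1=\{n\}$. Since $F'(Y_1)=q\ne n$, we have $m\ge2$. By injectivity $Y_m\ne[n]$, so $m\le r$ and none of $Y_2,\dots,Y_m$ is special. Their values form the set $Y_m\setminus\{q\}$, which contains $n$. By $(*)$, the values of $F$ on $Y_2\setminus\{n\},\dots,Y_m\setminus\{n\}$ form the set $Y_m\setminus\{n\}$. This is a flag for $F$ of length $m-1<r$, a contradiction.

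\item[Case 3] $Y_k=Y_{k-1}\cup\{n\}$ for some $k\ge2$. The sets $Y_{k-1}$ and $Y_k$ have different values, so by $(*)$ the set $Y_k$ is special. Hence $k=m=n$ and $Y_r=[r]$. The values of $F'$ on $Y_1,\dots,Y_r$ form the set $[n]\setminus\{q\}$. By $(*)$, the values of $F$ on these sets form $[r]$. They are thus a flag for $F$, and $Y_j=[j]$ for all $j$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may take $H=\Lambda$. Suppose first that $E$ is finite. Let $\Phi$ be the set of subformulas of its members, and let $Q$ be the power set of $\Phi$. For nonempty $X\subseteq Q$, let $\mathscr N_X$ be the model in which:
\begin{itemize}
\item $\K\psi$ is true just when $\psi\in\bigcap X$;
\item the atoms not defined by $E$ are false; and
\item the atoms defined by $E$ have the unique values that make $E$ true.
\end{itemize}
Put $F(X)=\{\varphi\in\Phi:\mathscr N_X\models\varphi\}$. By Lemma \ref{flag}, $F$ has a flag $X_i=\{q_1,\dots,q_i\}$, $i\in[r]$, with an indecomposable permutation $\sigma$. Thus $q_x$ is the set of members of $\Phi$ true in $\mathscr N_{X_{\sigma(x)}}$.

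In $\mathscr P_\sigma$, make an atom true at $x$ just when it belongs to $q_x$. We claim that each $\varphi\in\Phi$ holds at $x$ if and only if $\varphi\in q_x$. The atomic and Boolean steps of the induction are immediate. For the modal step,
\[
\K\psi\text{ holds at }x\iff\psi\in q_y\text{ for all }y\le\sigma(x)\iff\psi\in\bigcap X_{\sigma(x)}\iff\K\psi\in q_x.
\]
Since $E\subseteq q_x$ for all $x$, the system $E$ holds everywhere. So does $\Lambda$, by Lemma \ref{sound}, and therefore so does $T_0$. The point $\sigma^{-1}(r)$ sees every point, so it satisfies $\mathbf T$ and $\mathbf{KK}$. Hence $T_E$ is consistent.

Now let $E$ be arbitrary. Every subset of a system is a system, so compactness gives a model $\M$ of $T_E$. Let $S$ be its set of true atoms, and let $U=\{\varphi:\M\models\K\varphi\}$. Then $U\supseteq T_0$ because $T_0$ is closed. By $\mathbf{KK}$ the theory $U$ is closed, and by $\mathbf T$ it is true in $\M$. If $U\models\varphi$, then $\varphi_1\to(\dots\to(\varphi_n\to\varphi))$ is valid for some $\varphi_1,\dots,\varphi_n\in U$, and $\mathbf V$ and $\mathbf K$ give $\varphi\in U$. Therefore $\M=\M_{U,S}$.
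\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
For any theory $U$ there is exactly one $S$ with $S\setminus P=S_0$ and $\M_{U,S}\models E$. Write $\M_U$ for this model. It satisfies $\K\varphi$ for all $\varphi\in U$. It suffices to show that $\M_{T_0}\models H$. For then $\M_{T_0}\models T_0$, so every consequence of $T_0$ is true in $\M_{T_0}$, which is to say that $\M_{T_0}\models\mathbf T$.

In case (i), $\M_{T_0}\models H$ by closed genericity. In case (ii), $\M_{T_0}\models G$ by genericity, and only $\mathbf T^+$ remains. We argue by stages, in the manner of the consistency proofs in \cite{fs}. Put
\[
U_0=G,\qquad U_{j+1}=H\cup E\cup\{\K\varphi:\varphi\in U_j\}.
\]
These theories increase, and their union is $T_0$. A positive knowledge claim true in $\M_U$ remains true in $\M_{U'}$ whenever $U\subseteq U'$.

We show by induction that $\M_{U_j}\models\mathbf T^+$, that is, that every positive knowledge claim entailed by $U_j$ is true in $\M_{U_j}$. For $j=0$ this holds because $\M_G\models G$. If it holds for $j$, then $\M_{U_j}\models U_{j+1}$, using the genericity of $G$. A positive knowledge claim entailed by $U_{j+1}$ is then true in $\M_{U_j}$, and hence in $\M_{U_{j+1}}$.

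Finally, by compactness, a positive knowledge claim entailed by $T_0$ is entailed by some $U_j$. It is true in $\M_{U_j}$, and hence in $\M_{T_0}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{arith}]
Suppose there is a derivation of a contradiction. Let $\Phi$ be a finite set of sentences containing the premises of its necessitation steps, every $A$ for which it assumes $\Kn{A}\to A$, and $\psi^*$ for every subformula $\psi$ of a member $\varphi$ of $\Lambda$ whose realization $\varphi^*$ it uses.

For a nonempty family $X$ of subsets of $\Phi$, let $\mathscr N_X$ be the standard model of arithmetic with $\mathrm{Kn}$ interpreted by the codes of the members of $\bigcap X$. Let $F(X)$ be the set of members of $\Phi$ true in $\mathscr N_X$. Take a flag as in Lemma \ref{flag}, and attach $\mathscr N_{X_{\sigma(x)}}$ to the point $x$ of $\mathscr P_\sigma$. As in the proof of Theorem \ref{main}, for $A\in\Phi$ the sentence $\Kn{A}$ holds at $x$ just when $A$ holds at all successors of $x$.

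By Lemma \ref{sound}, each realization used in the derivation holds at all points. So does Peano arithmetic, and the necessitation steps preserve truth at all points. The assumed sentences $\Kn{A}\to A$ hold at $\sigma^{-1}(r)$. The structure attached to that point thus satisfies a contradiction, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ls}]
Subsets of $\Lambda$ are safe by Theorem \ref{main}. The logic $\mathsf{K4}$ is closed generic \cite[Lemma 15 and Theorem 18]{ap}, so its subsets are safe by Theorem \ref{exact}.

Conversely, let $H$ be a safe union of Lemmon--Scott schemas. Apply Lemma \ref{canonical} to the system consisting of
\[
a_N\leftrightarrow\neg\K^Na_N,\qquad
b_{N,M}\leftrightarrow\bigwedge_{j=1}^N\K^j(\Diamond^M\top\to\neg b_{N,M})\qquad(N\ge1,\ M\ge0).
\]
We obtain a submodel $(W,R,V)$ of the canonical model, generated by a reflexive point $w$, in which the system holds everywhere. Every point of $W$ has a predecessor in $W$. Put $Z_M=\{u:R^M(u)\ne\emptyset\}$, so that $w\in Z_M$, and let $R^+$ be the transitive closure of $R$. We need two facts, which adapt the arguments of Montague \cite{montague} and Yablo \cite{yablo}.
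\begin{itemize}
\item[$(\alpha)$] For no $N\ge1$ is $R^N$ reflexive on $W$.
\item[$(\beta)$] If $R^+=R\cup\dots\cup R^N$ for some $N$, then for every $M$ some point of $Z_M$ has no successor in $Z_M$.
\end{itemize}
For $(\alpha)$, reflexivity of $R^N$ would make $\K^Na_N\to a_N$ true everywhere. Then $a_N$, and so $\K^Na_N$, would hold everywhere, contradicting the equation for $a_N$.

For $(\beta)$, the atom $b=b_{N,M}$ holds at $u$ just when it fails throughout $Z_M\cap R^+(u)$. Suppose that each point of $Z_M$ has a successor in $Z_M$. If $b$ held at $u\in Z_M$, it would fail at such a successor $v$. It would also hold at $v$, because $R^+(v)\subseteq R^+(u)$. So $b$ fails throughout $Z_M$. But then $b$ holds at $w\in Z_M$, a contradiction.

Now let $\mathbf G(k,l,m,n)$ be one of the schemas making up $H$. By the canonicity theorem of Lemmon and Scott \cite{lemmon,brv}, the canonical frame, and hence $(W,R)$, satisfies
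\begin{equation}\label{geach}
uR^kv\ \text{ and }\ uR^mv'\quad\Longrightarrow\quad R^l(v)\cap R^n(v')\ne\emptyset.
\end{equation}
The schemas $\mathbf G(k,l,m,n)$ and $\mathbf G(m,n,k,l)$ axiomatize the same normal logic, so we may assume $l\ge n$. There are three cases.
\begin{itemize}[leftmargin=4em]
\item[Case 1] $n\ge1$. The schema is included in $\Lambda$ by Corollary \ref{contents}. Every point ends a path of length $\max(k,m)$. Applying \eqref{geach} along this path shows that the point has a successor. So each point of $Z_0=W$ has a successor in $Z_0$.

\item[Case 2] $n=k=0$. The schema is $\K^l\varphi\to\K^m\varphi$, and \eqref{geach} says that $R^m\subseteq R^l$. If $l=m$, the schema is tautologous. If $m=0<l$, then $(\alpha)$ fails. If $l=0<m$, then $wRv$ implies $wR^mv$ and so $v=w$; thus $W=\{w\}$, and again $(\alpha)$ fails. Two possibilities remain.
\begin{itemize}
\item[(a)] $1\le m<l$. The schema is included in $\Lambda$ by Corollary \ref{contents}. Each point of $Z_m$ begins a path of length $l\ge m+1$, so it has a successor in $Z_m$.
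\item[(b)] $1\le l<m$. The schema is included in $\mathsf{K4}$, and $R^+=R\cup\dots\cup R^m$.
\end{itemize}

\item[Case 3] $n=0$ and $k\ge1$. Now \eqref{geach} says that $uR^kv$ implies $R^m(u)\subseteq R^l(v)$. We show that this contradicts $(\alpha)$.

Suppose that $k+l>m$. If $uR^kv$ and $e\ge m$, then $R^e(u)\subseteq R^{e+l-m}(v)$. Put $j=m+1$ and $e_t=(j-t)k+t(k+l-m)$ for $0\le t\le j$. Then $e_t>m$ and $e_{t+1}=e_t+l-m$. Given $v\in W$, choose $u_0R^ku_1R^k\cdots R^ku_j=v$. We get
\[
v\in R^{e_0}(u_0)\subseteq R^{e_1}(u_1)\subseteq\dots\subseteq R^{e_j}(v),
\]
so $R^{e_j}$ is reflexive.

Suppose instead that $k+l\le m$, so that $l<m$. Since $w$ is reflexive, $R^{l+1}(w)\subseteq R^m(w)\subseteq R^l(w)$, and hence $R^l(w)=W$. If $R^l(u)=W$, then $R^m(u)=W$ because every point has a predecessor, and so $R^l(v)=W$ whenever $uR^kv$. Every point is reachable from $w$ in a multiple of $k$ steps. Thus $R^l(v)=W$ for all $v$, and $R^{l+1}$ is reflexive.
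\end{itemize}
If no schema of $H$ falls under Case 2(b), then $H\subseteq\Lambda$. If one does, then $(\beta)$ excludes Cases 1 and 2(a), and $H\subseteq\mathsf{K4}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ap} S.~A. Alexander and A.~P. Pedersen (2023): \emph{Strengthening Consistency Results in Modal Logic}. Proceedings of TARK 2023. arXiv:2307.05053.

\bibitem{brv} P. Blackburn, M. de Rijke and Y. Venema (2001): \emph{Modal Logic}. Cambridge University Press.

\bibitem{carlson} T.~J. Carlson (2000): \emph{Knowledge, Machines, and the Consistency of Reinhardt's Strong Mechanistic Thesis}. Annals of Pure and Applied Logic 105, pp.~51--82.

\bibitem{christiano} P. Christiano, E. Yudkowsky, M. Herreshoff and M. Barasz (2013): \emph{Definability of Truth in Probabilistic Logic}. Manuscript, Machine Intelligence Research Institute.

\bibitem{egre} P. \'Egr\'e (2005): \emph{The Knower Paradox in the Light of Provability Interpretations of Modal Logic}. Journal of Logic, Language and Information 14, pp.~13--48.

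\bibitem{fs} H. Friedman and M. Sheard (1987): \emph{An Axiomatic Approach to Self-Referential Truth}. Annals of Pure and Applied Logic 33, pp.~1--21.

\bibitem{ghari} M. Ghari (2014): \emph{A Note on Fixed Points in Justification Logics and the Surprise Test Paradox}. arXiv:1403.4407.

\bibitem{gorbow} P. Gorbow (2023): \emph{A Genuinely Untyped Solution to the Knower Paradoxes}. arXiv:2304.10285.

\bibitem{jerabek} E. Je\v{r}\'abek (2013): \emph{Blending Margins: The Modal Logic K Has Nullary Unification Type}. arXiv:1108.6240v2.

\bibitem{km} D. Kaplan and R. Montague (1960): \emph{A Paradox Regained}. Notre Dame Journal of Formal Logic 1, pp.~79--90.

\bibitem{lemmon} E.~J. Lemmon, in collaboration with D. Scott (1977): \emph{An Introduction to Modal Logic}. Blackwell.

\bibitem{montague} R. Montague (1963): \emph{Syntactical Treatments of Modality, with Corollaries on Reflexion Principles and Finite Axiomatizability}. Acta Philosophica Fennica 16, pp.~153--167.

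\bibitem{smorynski} C. Smory\'nski (1985): \emph{Self-Reference and Modal Logic}. Springer.

\bibitem{devos} M. de Vos, R. Verbrugge and B. Kooi (2023): \emph{Solutions to the Knower Paradox in the Light of Haack's Criteria}. Journal of Philosophical Logic 52, pp.~1101--1132.

\bibitem{yablo} S. Yablo (1993): \emph{Paradox without Self-Reference}. Analysis 53, pp.~251--252.

\end{thebibliography}

\end{document}
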